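# The Price of Short Windows in Dynamical System Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-stage regression learns a dynamical system by estimating a linear operator $W$ that turns predictions of the next $k$ observations into predictions of the next $k+1$. For a system with $n$ states, $W$ exists once $k\ge n$, and error bounds treat its norm as a constant. We determine how large this constant can be. For finite-alphabet processes of rank at most $n$, indicator features and $k\ge Cn$, the worst-case $\ell_1$ norm of $W$ is $\exp(\Theta(n^2/k))$, up to factors polynomial in $n$. We then show that no choice of features or regression method avoids the corresponding statistical cost. Given $N$ independent windows of length $L\ge Cn$ from a stationary hidden Markov model, the minimax error of filtering for $L+1$ steps is $N^{-1/2}\min(N,e^n)^{\Theta(n/L)}$, up to factors polynomial in $L$ and the alphabet size. For stationary processes of rank at most $n$, we find the minimax error to the same precision at every horizon between $L$ and $2L$. The upper bounds assume nothing about singular values or mixing. We do not give an efficient estimator that attains them.

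## 1 Introduction

Spectral algorithms learn a dynamical system from the statistics of short windows of observations, and then filter sequences longer than those windows. Hefny, Downey and Gordon [1] showed that many of these algorithms follow one template. A first regression stage (S1) predicts the next $k$ and the next $k+1$ observations from the past. A second stage (S2) fits a linear operator $W$ between the two predictions. This operator carries the model beyond the length of its training windows.

The template leaves the window length to the user. Linear algebra suggests that a small multiple of the number of states $n$ is always enough, since such windows determine the process exactly [3, 4]. But the error bound of [1, Theorem 2] hides the norm of $W$ in its constants, and exact identification says nothing about that norm.

We show that the right window length is nearly quadratic. For finite alphabets and indicator features, the norm of $W$ is polynomial in $n$ for every system of rank $n$ once $k$ is of order $n^2/\log n$. Between $Cn$ and this threshold, its worst-case logarithm has order $n^2/k$. The same threshold holds for every learner that uses independent windows of a stationary process. With windows of linear length, the best possible rate is polynomially slower than $N^{-1/2}$ over an exponentially long range of sample sizes.

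Section 2 defines the setting and Section 3 discusses earlier work. Section 4 states the bounds, and Section 5 constructs the systems that attain them. The upper bounds are proved in the appendix.

## 2 A framework for learning from windows

Throughout, $n\ge2$, and $C,c>0$ are absolute constants whose values may change between occurrences. Observations lie in a finite alphabet $\mathcal O$ of size $m\ge2$.

For a finite signed measure $\mu$ on $\mathcal O^{\mathbb N}$, write $\mu(w)$ for the mass of the sequences that begin with the word $w$. Define
$$
D_k(\mu)=\sum_{w\in\mathcal O^k}|\mu(w)|,\qquad (B_x\mu)(w)=\mu(xw)\quad(x\in\mathcal O).
$$
The seminorms $D_k$ increase to the total variation norm $D_\infty$. A space $V$ of signed measures is *invariant* if $B_xV\subseteq V$ for all $x$.

For a process $P$, let $V_P$ be the span of the conditional laws of the future given finite histories, including the empty history. This space is invariant, and its dimension is the *rank* of $P$. A hidden Markov model (HMM) with $n$ states has rank at most $n$. So does a linear predictive state representation of dimension $n$.

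**The extension operator.** With indicator features, the predictive state and the extended state of [1] are the probability tables
$$
q_t=P(o_{t:t+k-1}\mid o_{1:t-1}),\qquad p_t=P(o_{t:t+k}\mid o_{1:t-1}).
$$
S2 estimates the operator that satisfies $p_t=Wq_t$. Its $\ell_1$ norm on the span of the predictive states is
$$
\|W\|=\sup_{0\ne\mu\in V_P}\frac{D_{k+1}(\mu)}{D_k(\mu)}\ \ge 1 .
$$

**The learning problem.** A learner receives $N$ independent windows of length $L$ from a stationary process $P$. It returns conditional distributions $\hat P(\cdot\mid o_{1:t-1})$ for $t\le T$, and incurs the filtering error
$$
\mathrm{Err}=\sum_{t=1}^T\mathbb E_{o\sim P}\big\|\hat P(\cdot\mid o_{1:t-1})-P(\cdot\mid o_{1:t-1})\big\|_1 .
$$
Here both conditionals refer to the next observation. An output that is not a probability vector can be replaced by the nearest one, which at most doubles the error.

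Let $R$ be the minimax expected error over stationary processes of rank at most $n$. Let $R_{\rm HMM}\le R$ be the same quantity over stationary HMMs with at most $n$ states.

This setting includes two-stage regression on independent examples, as analyzed in [1], whenever the history features depend on the last $b$ observations. In that case $L=b+k+1$. The features, the regression methods and the filtering rule may be arbitrary.

The learner's conditionals define a law $\hat P$ on $\mathcal O^T$, and
$$
D_T(\hat P-P)\le \mathrm{Err}\le 2T\,D_T(\hat P-P).\tag{1}
$$
The first inequality follows by replacing one conditional at a time. The second holds because the $t$-th term of Err is at most $D_t(\hat P-P)+D_{t-1}(\hat P-P)$.

## 3 Related Work

Identification from windows of bounded length goes back to Blackwell and Koopmans [3] and Gilbert [4]. For generic HMMs, logarithmic windows suffice [5]. Finite-sample guarantees for spectral methods depend on singular values of the model [2], and later work on partially observable systems assumes quantitative observability or stability of the predictive operators [6, 7]. Singh, Sahani and Gretton [8] refine the instrumental regression analysis of [1] under smoothness assumptions. We ask what follows from the rank alone.

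Several lower bounds concern the recovery of latent parameters [9, 10, 11], which prediction does not require. Closer to our question, Sharan et al. [12] determine how much recent history a predictor must read to reach a given average error. Han, Jiang and Wu [13] give prediction guarantees from one trajectory without conditioning assumptions. In our problem the filter may read the whole history, and the restriction is on the training windows.

The exponent $n^2/k$ is familiar from Coppersmith and Rivlin's theorem on polynomials bounded at equally spaced points [14]. Our examples use classical extremal functions: Chebyshev polynomials, their discrete analogues, and Dolph's window [15]. The last example is a relative of Jaeger's probability clock [16]. The main work is to show that noncommuting operators over an arbitrary alphabet cannot do substantially worse than these scalar examples.

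For this we bound the growth of matrix products in one norm, given that they do not expand another. Bochi [17] proved an inequality of this kind, and Kozyakin [18] made its constant explicit as $n^{3n/2}$. Breuillard [19] obtained a polynomial constant for products of length $2n^2$. We need a version that counts only the dimensions in which the two norms differ. We prove one using Peetre's $K$- and $J$-functionals [20], and combine it with a volume potential like the one used for barycentric spanners [21]. To our knowledge, the exponents below are new for latent-state models.

## 4 Theoretical Analysis

Our first result gives the size of the S2 operator.

**Theorem 1 (Size of $W$).** *Let $k\ge Cn$. Every process of rank at most $n$ satisfies*
$$
\|W\|\le n^{C}\exp(Cn^2/k).
$$
*Some stationary binary HMM with at most $n$ states satisfies*
$$
\|W\|\ge n^{-C}\exp(cn^2/k).
$$
*The lower bound also holds for the Euclidean operator norm, and hence for the Hilbert–Schmidt norm.*

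For discrete systems, [1] describes $W$ as a conditional probability table, which would have norm 1. This is correct for Markov chains of order $k$. Theorem 1 measures how far it can fail when the state is latent.

The upper bound is a case of a more general inequality. Define
$$
\Psi_s(k,T)=\frac{ns}{k}+\sqrt{\frac{ns\,(T-k)}{k}} .
$$

**Theorem 2 (Extension inequality).** *Let $V$ be an invariant space of dimension at most $n$, and let $Cn\le k<T\le2k$. For every $\mu\in V$ and every $s\in[1,n]$,*
$$
D_T(\mu)\le n^Ce^{C\Psi_n(k,T)}D_k(\mu),\tag{2}
$$
$$
D_T(\mu)\le n^Ce^{C\Psi_s(k,T)}\big(D_k(\mu)+e^{-s}D_\infty(\mu)\big).\tag{3}
$$

Inequality (3) says that only very small discrepancies can be amplified by the full factor in (2). It is what gives useful bounds when the sample size is below $e^n$.

Theorem 2 also controls the strength of the instruments in [1]. Let $P$ be stationary of rank at most $n$, and let $g$ be a function of finitely many future observations. Weighting $P$ by $g$ gives a signed measure on the past, read backwards. These measures form an invariant space of dimension at most $n$, because the matrix $(P(hw))_{h,w}$ has equal row and column rank. So (2) bounds $\mathbb E\,|\mathbb E[g\mid\text{last }T\text{ observations}]|$ by the same quantity for the last $k$ observations, times $n^Ce^{C\Psi_n(k,T)}$.

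One might hope that a large $W$ is an artifact of indicator features, and that a better model specification would avoid its cost. The next theorem rules this out.

**Theorem 3 (Minimax filtering error).** *Let $Cn\le L<T\le2L$ and $N\ge3$. Put*
$$
s=\min(n,\log N),\qquad \Phi=\min\{s,\Psi_s(L,T)\}.
$$
*Then*
$$
L^{-C}\,\frac{e^{c\Phi}}{\sqrt N}\ \le\ R\ \le\ \sqrt m\,L^{C}\,\frac{e^{C\Phi}}{\sqrt N}.
$$
*The same bounds hold for $R_{\rm HMM}$ if $T=L+1$ or $N\ge e^n$. The lower bounds use only two observation symbols.*

For a fixed alphabet, Theorem 3 has three consequences.

- **One step beyond the window.** For $T=L+1$ and $N\le e^n$, the minimax error over HMMs is $N^{-1/2+\Theta(n/L)}$, up to factors polynomial in $L$. Windows of linear length therefore change the exponent of the rate.
- **The window threshold.** Still for $T=L+1$, a bound $\mathrm{poly}(L)/\sqrt N$ holds for all $N$ exactly when $L=\Omega(n^2/\log n)$.
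- **Several steps beyond the window.** For $N\ge e^n$, the exponent $\Phi$ has order $n^2/L+n\sqrt{(T-L)/L}$. So when $L\ge n^2$, the horizon can be extended by about $L(\log L)^2/n^2$ steps at polynomial cost, and no further, within the range $T\le 2L$.

## 5 Examples and Results

We now prove the lower bounds. Each example perturbs a sequence of independent coin flips by changing the probability of a long run of zeros.

### 5.1 Encoding a Sequence in a Renewal Process

A *profile* is a sequence $u:\{0,1,\dots\}\to[-1,1]$. Its *order* is the dimension of the span of its shifts and the constant sequence. It is a *timer* if $u(j)=\mathbb E\,g(z_j)$, where $z_j$ is a finite Markov chain with a fixed initial state and $|g|\le1$. Given $2\le L<T$, define
$$
a=\max_{0\le j\le L}|u(j)|,\qquad \rho=|u(T)|/a .
$$
We call $\rho$ the *gain* of $u$.

**Lemma 4.**

*(i) If $u$ has order at most $n$, then*
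$$
\sqrt N\,R\ge cT^{-3}\min\{\rho,\sqrt N\,|u(T)|\}.
$$
*If $u$ is a timer with at most $n-1$ states, the same bound holds for $R_{\rm HMM}$.*

*(ii) Let $k\ge Cn$, $L=k+1$ and $T=k+2$. If $u$ is a timer with at most $n-1$ states, some stationary binary HMM with at most $n$ states has $\|W\|\ge\rho/(32T)$, in both the $\ell_1$ and Euclidean norms.*

*Proof.* Put $\kappa=1-1/T$. For $0\le\eta\le1/(20T^2)$, define
$$
Z(j)=\kappa^j\big(1+\eta(u(j)-u(0))\big),
$$
$$
Z_1(j)=Z(j)-Z(j+1),\qquad Z_2(j)=Z_1(j)-Z_1(j+1).
$$
Then $Z_2(j)\ge\kappa^j(T^{-2}-8\eta)>0$. Let $P_\eta$ be the stationary binary renewal process in which consecutive ones are separated by $j$ zeros with probability $Z_2(j)/Z_1(0)$. The mean distance between ones is $1/Z_1(0)$. Hence $P_\eta(0^j)=Z(j)$, and a word with $l\ge1$ ones has probability
$$
P_\eta(0^{j_0}10^{j_1}1\cdots10^{j_l})=\frac{Z_1(j_0)\,Z_2(j_1)\cdots Z_2(j_{l-1})\,Z_1(j_l)}{Z_1(0)^l}.\tag{4}
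$$
The process $P_0$ is i.i.d.

*Rank.* The process restarts after each 1. So every $\mu\in V_{P_\eta}$ is determined linearly by the sequence $\sigma(j)=\mu(0^j)$, and
$$
D_k(\mu)=\sum_{j=1}^k|\sigma(j-1)-\sigma(j)|+|\sigma(k)|.\tag{5}
$$
For a conditional law, $\sigma$ is a multiple of a shift of $Z$ or of $Z_1$. The rank of $P_\eta$ is therefore at most the order of $u$.

*Hidden states.* Suppose $u$ is a timer with transition matrix $\Pi$. Then $Z_1(j)=T^{-1}\kappa^j\,\mathbb E\,h(z_j)$, where
$$
h=1-\eta u(0)+T\eta(g-\kappa\Pi g),\qquad |h-1|\le \frac{3}{20T}.
$$
The nonnegative matrix $M(z,z')=\kappa\Pi(z,z')h(z')/h(z)$ thus has row sums below 1.

Let the timer states emit 0 and move according to $M$. Add one state that emits 1, has the same outgoing transitions as $z_0$, and receives the missing mass of every row. After a 1, the probability of at least $j$ zeros is
$$
(M^j\mathbf 1)(z_0)=\kappa^j\,\mathbb E\,h(z_j)/h(z_0)=Z_1(j)/Z_1(0).
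$$
The stationary version of this HMM is therefore $P_\eta$.

*Part (i).* Two coins whose biases differ by $c/\sqrt{NL}$ give
$$
R\ge R_{\rm HMM}\ge c/\sqrt{NL}.\tag{6}
$$
We may therefore assume $\rho\ge2$. Choose
$$
\eta=\frac1{128\,T^3\max(a\sqrt N,1)} .
$$
For a word of length $L$, formula (4) has at most $2L+1$ factors and involves only $u(0),\dots,u(L)$. Each factor differs from its value at $\eta=0$ by a relative amount at most $8T^2\eta a$, and the same is true of $Z(L)$. Thus
$$
\left|\log\frac{P_\eta(w)}{P_0(w)}\right|\le32T^3\eta a\le\frac1{4\sqrt N}\qquad(w\in\{0,1\}^L).
$$
The $\chi^2$ divergence between the laws of $N$ windows is at most $e^{1/4}-1$, so their total variation distance is below $1/2$. On the other hand, $\kappa^T\ge1/4$ gives
$$
D_T(P_\eta-P_0)\ge\kappa^T\eta\,|u(T)-u(0)|\ge\eta|u(T)|/8 .
$$
Le Cam's two-point argument and (1) prove the claim.

*Part (ii).* Take $\eta=1/(20T^2)$ and $\mu=B_0P_\eta-\kappa P_\eta\in V_{P_\eta}$. Then
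$$
\sigma(j)=\eta\kappa^{j+1}\big(u(j+1)-u(j)\big).
$$
By (5), $D_k(\mu)\le4T\eta a$. Also $|\mu(0^{k+1})|\ge\eta(|u(T)|-a)/4$. Both norms of $W$ are therefore at least $(\rho-1)/(16T)$, which suffices if $\rho\ge2$. If $\rho<2$, use that both norms are at least $1/\sqrt2$ for any binary process. ∎

### 5.2 Computing Polynomials with a Random Counter

It remains to find profiles that have large gain and are not too small at time $T$. A counter that advances at random can reproduce a polynomial, up to an increasing weight.

**Lemma 5.** *Let $r\ge1$, $H\ge2r$ and $H/2\le H'<H$ be integers. Let $Q$ be a polynomial of degree $r$ with all roots in $[0,H]$, and put*
$$
\rho_Q=|Q(H)|\Big/\max_{j=0,\dots,H'}|Q(j)| .
$$
*There is a timer $u$ with $2r+2$ states such that*
$$
|u(H)|\ge\rho_Q\max_{0\le j\le H'}|u(j)|,\qquad |u(H)|\ge\frac{\rho_Q\,e^{-5r}}{H+1}.
$$

*Proof.* Scale $Q$ so that $Q(x)=\prod_{i=1}^r(x-x_i)/H$, with each factor divided by $H$. Put $\theta=r/H$. Let $z_j$ start at 0 and increase by one with probability $\theta$ at each step, stopping at $2r+1$. Define
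$$
w(j)=\Pr(z_j=r)=\binom jr\theta^r(1-\theta)^{j-r}.
$$
Newton's expansion of $Q$ at $r$, with forward differences $\Delta$, gives
$$
w(j)Q(j)=\sum_{l=0}^r\binom{r+l}{r}\,\Delta^lQ(r)\left(\frac{1-\theta}{\theta}\right)^l\Pr(z_j=r+l).
$$
We have $|\Delta^lQ(r)|\le\max_{[0,H]}|Q^{(l)}|\le\theta^l$. Each coefficient in the sum thus has magnitude at most $4^r$, and $u=4^{-r}wQ$ is a timer.

For $r<j\le H$, we have $w(j)/w(j-1)=(1-\theta)j/(j-r)\ge1$. So $w$ is nondecreasing up to $H$, which proves the first inequality.

For the second, $w(H)\ge1/(H+1)$ because $r$ is a mode of the binomial law with parameters $H$ and $\theta$. The $r$-th difference of $Q$ with step $\lfloor H'/r\rfloor\ge H/(4r)$ gives
$$
\max_{j=0,\dots,H'}|Q(j)|\ge2^{-r}\,r!\,(4r)^{-r}\ge(8e)^{-r}.
$$
The claim follows since $32e<e^5$. ∎

In the three examples below, $1\le r\le n/20$ and $n\le L<T\le2L$. We write $\mathrm{Ch}_r$ for the Chebyshev polynomial of degree $r$. It satisfies
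$$
\mathrm{Ch}_r(1+2x)\ge\tfrac12(1+2\sqrt x)^r\ge\tfrac12e^{r\sqrt x}\qquad(0\le x\le1).\tag{7}
$$

**Example A: a plain counter.** Apply Lemma 5 with $H=T$, $H'=L$ and $Q(x)=\mathrm{Ch}_r(2x/L-1)$. This gives a timer with at most $n-1$ states and gain
$$
\rho\ge\tfrac12\exp\!\big(r\sqrt{(T-L)/L}\big).
$$

**Example B: a slowed counter.** This example spends its spare states on a deterministic cycle, so that a window contains only a few counter updates. Put
$$
d=\left\lfloor\frac{n-1}{2r+2}\right\rfloor\ge\frac n{16r},\qquad H=\lceil T/d\rceil,\qquad H'=H-1 .
$$
Then $2r+2\le H\le\min(T,64rL/n)$.

Let $Q(x)={}_3F_2(-r,r+1,-x;1,1-H;1)$ be the discrete Chebyshev polynomial. It is orthogonal to lower degrees on $\{0,\dots,H-1\}$, so its roots lie in $[0,H-1]$. The norm formula for Hahn polynomials [22, §9.5] gives
$$
\sum_{j=0}^{H-1}Q(j)^2=\frac{(H+r)!\,(H-1-r)!}{(2r+1)\,((H-1)!)^2}.
$$
Symmetry and the Chu–Vandermonde identity give
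$$
|Q(H)|=Q(-1)=\frac{(H+r)!\,(H-1-r)!}{H!\,(H-1)!}.
$$
Consequently
$$
\rho_Q^2\ge\frac{2r+1}{H}\prod_{i=1}^r\frac{H+i}{H-i}\ge\frac{e^{r^2/H}}{H}.
$$

Let $\tilde u$ be the timer from Lemma 5, and set $u(j)=\tilde u(\lfloor(j+dH-T)/d\rfloor)$. Keeping track of the time modulo $d$ makes $u$ a timer with $d(2r+2)\le n-1$ states. The argument of $\tilde u$ is 0 at $j=0$ and first reaches $H$ at $j=T$. Hence
$$
\rho\ge T^{-1/2}\exp\!\big(rn/(128L)\big).
$$

### 5.3 Using a Rotation in Place of a Counter

A process of finite rank need not be an HMM. In particular, its state can rotate slowly and deterministically.

**Example C.** Put $\theta=r/n$ and $\alpha=\min\{1/L,\ \theta/(T-L)\}$, and define
$$
u(j)=\frac{\mathrm{Ch}_{n-2}\big(\cos(\theta+\alpha(L-j))/\cos\theta\big)}{\mathrm{Ch}_{n-2}(1/\cos\theta)} .
$$
This sequence is bounded by 1. It is a combination of $n-1$ complex exponentials, so its order is at most $n$.

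For $0\le j\le L$, the angle lies in $[\theta,\theta+1]$. The numerator then has magnitude at most 1, with equality at $j=L$. Since $1/\cos\theta\le\cosh2\theta$, we obtain
$$
a=1/\mathrm{Ch}_{n-2}(1/\cos\theta)\ge e^{-2r}.
$$
At $j=T$, put $\beta=\alpha(T-L)\le\theta$. Then
$$
\frac{\cos(\theta-\beta)}{\cos\theta}\ge1+2\sin\frac\theta2\,\sin\frac\beta2\ge1+\frac{\theta\beta}4 .
$$
So $|u(T)|\ge a$, and (7) gives
$$
\rho\ge\tfrac12\exp\!\Big(\tfrac n6\sqrt{\theta\beta}\Big)=\tfrac12\exp\!\Big(\tfrac16\min\big\{r,\sqrt{nr(T-L)/L}\big\}\Big).
$$

### 5.4 The Lower Bounds

**Theorem 1.** If $n<20$ or $k>n^2$, the exponent $n^2/k$ is bounded and a fair coin suffices. Otherwise, apply Lemma 4(ii) to Example B with $r=\lfloor n/20\rfloor$. The powers of $T=k+2$ are absorbed into $n^{-C}$. ∎

**Theorem 3.** If $s<20$, use (6). Otherwise take $r=\lfloor s/20\rfloor\ge s/40$. All three examples have $|u(T)|\ge e^{-5r}/(4T^2)$, so
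$$
\sqrt N\,|u(T)|\ge e^{s/4}/(4T^2).
$$
The better of Examples B and C has gain at least $L^{-C}e^{c\Phi}$. Since $\Phi\le s$, Lemma 4(i) gives the bound for $R$.

For $R_{\rm HMM}$ we use the timers. If $T=L+1$, then $\Phi\le1+2ns/L$, and Example B suffices. If $N\ge e^n$, then $s=n$, and the better of Examples A and B suffices. ∎

## 6 Conclusion

Windows of linear length identify an $n$-state system, but in the worst case they must be nearly quadratic before a prediction can be extended by one step at polynomial cost. This threshold governs both the S2 operator and the minimax error of learning from independent windows. Better features and regression methods can exploit additional structure in a system, but they cannot move the worst-case threshold.

Several questions remain. We have not determined the polynomial factors or the constants in the exponents, and our upper bounds do not cover windows between $n$ and $Cn$. For HMMs with $N<e^n$ and $T>L+1$, our bounds need not match, because we do not realize Example C as an $n$-state HMM. It would also be useful to know when a regression algorithm can attain the upper bound of Theorem 3.

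## Appendix A. Proofs of the Upper Bounds

The proof of Theorem 2 combines two facts. Volume limits the number of directions in which $D_k$ can grow quickly. And if only $d$ directions grow quickly, that growth lasts only about $d$ steps. An induction on $k$ applies the two facts in turn.

Throughout, $V$ has dimension at most $n$, and inequalities between seminorms are pointwise. We say that $X>Y$ *on a subspace* if this holds at all its nonzero vectors.

### A.1 Two Lemmas on Norms

Fix a Euclidean structure on $V$. For a norm $F$, write $\nu(F)=-\log\mathrm{vol}\{F\le1\}$.

**Lemma A.1.** *If $F\le G$ are norms and $G\ge\theta F$ on a subspace $E$ of dimension $d$, then $\nu(G)-\nu(F)\ge d\log(\theta/n)$.*

*Proof.* For a symmetric convex body $U$, let $\pi(U)$ be the volume of $U\cap E$ times the volume of the projection of $U$ onto $E^\perp$. Then
$$
\mathrm{vol}(U)\le\pi(U)\le\binom{\dim V}{d}\mathrm{vol}(U)\le n^d\,\mathrm{vol}(U).
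$$
The first inequality holds because the central section is the largest parallel section. The second is due to Rogers and Shephard [23]. Our assumptions give $\pi(\{F\le1\})\ge\theta^d\,\pi(\{G\le1\})$, and the claim follows. ∎

**Lemma A.2.** *Given finitely many linear maps $A_i$ on $V$, write $(\mathcal AF)(v)=\sum_iF(A_iv)$. Let $X,Y$ be norms with $\mathcal AX\le X$ and $\mathcal AY\le2Y$. Suppose that every subspace on which $X>Y$ has dimension at most $d$, where $d\ge1$. Then the norm*
$$
F_0(v)=\min_{v=a+b}\big(X(a)+Y(b)\big)
$$
*satisfies $\mathcal A^KF_0\le e^{C\sqrt{dK}}F_0$ for every integer $K\ge0$.*

*Proof.* For integers $j\ge0$, define
$$
F_j(v)=\min_{v=a+b}\big(2^{-j}X(a)+Y(b)\big),\qquad
\delta_j=\max_{v\ne0}\frac{F_j(v)}{\max\{2^{-j}X(v),Y(v)\}}\le1 .
$$
We have $F_{j+1}\le F_j\le2F_{j+1}$, and therefore $\delta_j\le2\delta_{j+1}$.

*Step 1: $\sum_j\delta_j\le Cd$.* Fix $\delta\in(0,1]$. Consider indices $j_1<\dots<j_r$ with $\delta_{j_i}\ge\delta$, and write $t_i=2^{j_i}$. Suppose that $t_1>4/\delta$ and $t_{i+1}/t_i\ge25/\delta^2$. We show that $r\le d$.

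Choose vectors $g_i$ with
$$
X(g_i)\le t_i,\qquad Y(g_i)\le1,\qquad F_{j_i}(g_i)\ge\delta .
$$
Then $F_{j_i}(g_l)\le\min(t_l/t_i,1)$ for all $i,l$. Let $v=\sum_l\gamma_lg_l$ with coefficients not all zero, and choose $i$ to maximize $|\gamma_i|\sqrt{t_i}$. The triangle inequality gives
$$
\frac{X(v)}{t_i}\ge F_{j_i}(v)\ge|\gamma_i|\Big(\delta-\sum_{l\ne i}(\delta/5)^{|l-i|}\Big)\ge\frac{\delta|\gamma_i|}2 .
$$
On the other hand,
$$
Y(v)\le\sum_l|\gamma_l|\le2|\gamma_i|\sqrt{t_i/t_1}\le2|\gamma_i|\,t_i/t_1<\frac{\delta t_i|\gamma_i|}2 .
$$
So the $g_l$ are independent and $X>Y$ on their span. Hence $r\le d$.

Put $q=\lceil\log_2(25/\delta^2)\rceil$. At most $q$ indices have $2^j\le4/\delta$. Among the others, each residue class modulo $q$ contains at most $d$ indices with $\delta_j\ge\delta$. Thus $\#\{j:\delta_j\ge\delta\}\le(d+1)q$. Integrating over $\delta\in(0,1]$ proves Step 1.

*Step 2: a triangular recursion.* Fix $v$. Let $v=a_j+b_j$ attain $F_j(v)$, and put $y_j=Y(b_j)$. Then $y_j\le2^{-j}X(v)\to0$.

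The vector $g=b_j-b_{j+1}=a_{j+1}-a_j$ satisfies $Y(g)\le2F_j(v)$ and $2^{-j}X(g)\le3F_j(v)$. So $F_j(g)\le3\delta_jF_j(v)$. Since $v=a_j+g+b_{j+1}$,
$$
2^{-j}X(a_j)+y_j=F_j(v)\le2^{-j}X(a_j)+F_j(g)+y_{j+1}.
$$
Therefore
$$
y_j-y_{j+1}\le3\delta_jF_j(v)\le12\,\delta_{j+1}F_{j+1}(v).
$$
Also $(\mathcal AF_j)(v)\le2^{-j}X(a_j)+2Y(b_j)=F_j(v)+y_j$. Summing the differences of the $y_j$ yields
$$
\mathcal AF_j\le F_j+12\sum_{i>j}\delta_iF_i .
$$

*Step 3: iteration.* The map $\mathcal A$ is linear and monotone, and $F_i\le F_0$. With $\Sigma=\sum_j\delta_j$, we obtain
$$
\mathcal A^KF_0\le\sum_{l=0}^K\binom Kl12^l\sum_{i_1<\dots<i_l}\delta_{i_1}\cdots\delta_{i_l}\,F_0
\le\sum_{l\ge0}\frac{(12K\Sigma)^l}{(l!)^2}F_0\le e^{2\sqrt{12K\Sigma}}F_0 .
$$
Step 1 completes the proof. ∎

### A.2 Growth Along a Chain of Seminorms

Now let $V$ be invariant, and write $(\mathcal BF)(\mu)=\sum_xF(B_x\mu)$. A *chain* is a sequence of seminorms $G_0,G_1,\dots$ on $V$ that converges to a norm and satisfies
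$$
G_k\le G_{k+1}=\mathcal BG_k .
$$
Both $D_k$ and $D_k+e^{-s}D_\infty$ are chains, since $\mathcal BD_\infty=D_\infty$. Applying $\mathcal B$ shows that an inequality $G_{k+j}\le\lambda G_k$ remains true when $k$ is increased. We call this *shifting* the inequality.

**Lemma A.3.** *There is an absolute constant $C_1\ge1$ with the following property. Given a chain and integers $k\ge0$ and $\ell\ge1$, put $Y=\sum_{i\ge0}4^{-i}G_{k+i\ell}$. Let $X\ge Y$ be a norm with $\mathcal B^\ell X\le2X$. Let $\tau,d\ge1$, and suppose that every subspace on which $X>\tau Y$ has dimension at most $d$. Then, for $K=\lceil C_1(d+\log\tau)\rceil$,*
$$
G_{k+i\ell}\le4^{i+1}G_{k+K\ell}\qquad(i\ge0).
$$

*Proof.* The seminorm $Y$ is a norm, and $\mathcal B^\ell Y\le4Y$. Apply Lemma A.2 to $\mathcal A=\mathcal B^\ell/2$ and the norms $X/\tau$ and $Y$. Here $Y/\tau\le F_0\le Y$. For large enough $C_1$, this gives
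$$
\sum_{i\ge K}4^{-i}G_{k+i\ell}=2^{-K}\mathcal A^KY\le2^{-K}\tau e^{C\sqrt{dK}}\,Y\le Y/2 .
$$
Hence $4^{-i}G_{k+i\ell}\le Y\le2\sum_{j<K}4^{-j}G_{k+j\ell}\le4G_{k+K\ell}$. ∎

The next proposition turns a coarse bound over a doubling of $k$ into a much smaller bound over a few steps.

**Proposition A.4.** *Let $\omega\ge1$. Suppose that a chain satisfies, for every integer $k\ge\omega$,*
$$
G_k\text{ is a norm},\qquad G_{2k}\le4^\omega G_k,\qquad\nu(G_{2k})-\nu(G_k)\le\omega^2 .\tag{8}
$$
*Then for all integers $k\ge\omega$, $\ell\ge1$ and $i\ge0$,*
$$
G_{k+i\ell}\le4^{S+i}G_k,\qquad\text{where }S=A\Big(\frac{\omega^2\ell}{k}+\log3n\Big)
$$
*and $A$ is an absolute constant.*

*Proof.* We take $A\ge1600$, large in terms of $C_1$, and note that $S\ge A$. We use strong induction on $k$, for all $\ell$ and $i$ at once.

*Case 1: $k\le400S\ell$.* Here
$$
S^2\ge\frac{A\omega^2\ell}{k}\cdot\frac{k}{400\ell}\ge4\omega^2 .
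$$
At most $1+2\sqrt{i\ell/k}$ doublings take $k$ to $k+i\ell$ or beyond. By (8), the resulting exponent of 4 is at most
$$
\omega+2\omega\sqrt{i\ell/k}\le\omega+\omega^2\ell/k+i\le S+i .
$$

*Case 2: $k>400S\ell$.* Here $k^2>400A\omega^2$, so $k_1=\lceil k/2\rceil$ lies in $[\omega,k)$. Apply the induction hypothesis with $k_1$ and $4\ell$, for which the value of $S$ is at most eight times as large. After shifting,
$$
G_{k'+i\ell}\le4^{8S+1+i/4}\,G_{k'}\qquad(k'\ge k_1,\ i\ge0).\tag{9}
$$

We first find a stretch of small volume growth. Put $J=\lceil40S\rceil\le41S$. The interval $[k_1,3k/4]$ contains $\lfloor k/(8J\ell)\rfloor\ge k/(16J\ell)$ consecutive blocks of length $J\ell$. By (8), the total increase of $\nu$ over these blocks is at most $\omega^2$. So some block, starting at $k'$, satisfies
$$
\nu(G_{k'+J\ell})-\nu(G_{k'})\le16J\omega^2\ell/k\le656\,S^2/A .\tag{10}
$$

Next we count the directions that grow quickly there. Define
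$$
X=\sum_{i\ge0}2^{-i}G_{k'+i\ell},\qquad Y=\sum_{i\ge0}4^{-i}G_{k'+i\ell}.
$$
Then $X\ge Y\ge G_{k'}$ and $\mathcal B^\ell X\le2X$. By (9), the terms of $X$ with $i\ge J$ sum to at most $2^{16S+4-J/2}G_{k'}\le G_{k'}$. Hence $X\le3G_{k'+J\ell}$.

Put $\tau=3n\,e^{S/\sqrt A}$. On any subspace where $X>\tau Y$, we have $G_{k'+J\ell}\ge n\,e^{S/\sqrt A}G_{k'}$. By Lemma A.1 and (10), such a subspace has dimension at most $d=656\,S/\sqrt A$.

Lemma A.3 now applies at $k'$, with
$$
K\le1+658\,C_1S/\sqrt A\le S-1
$$
once $A$ is large enough. For $k''=k'+K\ell$, it gives
$$
G_{k''+i\ell}\le4^{K+i+1}G_{k''}\le4^{S+i}G_{k''}.
$$
Finally $k''\le3k/4+S\ell\le k$, so we can shift this inequality to $k$. ∎

### A.3 Proof of Theorems 1 and 2

Suppose a chain satisfies (8) and $T>k\ge\omega$. In Proposition A.4, choose
$$
\ell=\big\lceil\sqrt{k(T-k)}/\omega\big\rceil,\qquad i=\lceil(T-k)/\ell\rceil .
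$$
This gives
$$
G_T\le n^C\exp\!\Big(C\frac{\omega^2}{k}+C\omega\sqrt{\frac{T-k}{k}}\Big)\,G_k .\tag{11}
$$

For (3), take $G_k=D_k+e^{-s}D_\infty$. Each $G_k$ is a norm, and $G_{2k}\le(1+e^s)G_k\le4^sG_k$. The increase of $\nu$ is thus at most $ns\log4$. Since $s\le n$, condition (8) holds with $\omega=\sqrt{2ns}$, and (11) gives (3).

For (2), take $G_k=D_k$. To check (8), apply Lemma A.3 with starting index 0, $X=\frac43D_\infty$, $\tau=1$ and $d=n$. With $K=\lceil C_1n\rceil$, we get $D_{i\ell}\le4^{i+1}D_{K\ell}$ for all $i$ and $\ell$. For $k\ge K$, the choices $\ell=\lfloor k/K\rfloor$ and $i=4K$ give
$$
D_{2k}\le4^{5K}D_k .
$$
Iterating shows that $D_k(\mu)=0$ forces $\mu=0$, so $D_k$ is a norm. The increase of $\nu$ over a doubling is at most $5Kn\log4\le(5K)^2$. Thus (8) holds with $\omega=5K$, and (11) gives (2).

The upper bound of Theorem 1 is (2) with $V=V_P$ and $T=k+1$, since $\Psi_n(k,k+1)\le1+2n^2/k$. ∎

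### A.4 Proof of the Upper Bound in Theorem 3

Write $P$, the maps $B_x$ and the total-mass functional in a basis of $V_P$. The probability of each word of length $L$ is then a fixed polynomial of degree at most $L+2$ in $mn^2+2n$ parameters. We use two standard results.

- Sets defined by the sign of a polynomial of degree $g$ in $p$ real parameters have VC dimension $O(p\log(2g))$ [24, Theorem 8.3].
- Suppose the sets $\{w:P(w)>P'(w)\}$, over pairs in a class of distributions, have VC dimension at most $v$, where $v\ge1$. Given $N$ samples from a member of the class, Yatracos's minimum distance estimator returns a member of the class with expected $\ell_1$ error $O(\sqrt{v/N})$ [25, Chapters 3, 4 and 6].

We therefore obtain a stationary process $\hat P$ of rank at most $n$ with
$$
\mathbb E\,D_L(\hat P-P)\le C\sqrt{mn^2\log L/N}.
$$
The difference $\hat P-P$ lies in the invariant space $V_{\hat P}+V_P$, of dimension at most $2n$, and $D_\infty(\hat P-P)\le2$.

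If $\log N\le n$, apply (3) with $e^{-s}=1/N$. Otherwise apply (2). In both cases, (1) gives
$$
R\le\sqrt m\,L^C\,e^{C\Psi_s(L,T)}/\sqrt N .
$$
It remains to replace $\Psi_s$ by $\Phi=\min(s,\Psi_s)$. If $s=n$, then $\Psi_s\le2s$, so $\Psi_s\le2\Phi$. If $s=\log N$, we also have the trivial bound $R\le2T\le4L\,e^{s/2}/\sqrt N$. This proves the bound for $R$, and hence for $R_{\rm HMM}$. ∎
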